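# HOW MANY COMPLETE SIMPLICES DOES A SCALAR LABELLING PRODUCE AT ONE ZERO?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vector labels produce exactly one complete simplex at a generically placed zero of a nonsingular affine map of $R^n$. We count those produced by scalar labels. Means are taken over the position of the zero and over a Gaussian Jacobian weighted by its absolute determinant. For the usual largest-component rule the mean is at least $(cn/\log n)^{n/2}$ on every periodic or stationary random triangulation, and the Poisson–Delaunay triangulation attains this order. On Freudenthal's triangulation the mean is at least $(cn/\log(nK\Lambda))^{n/2}$ for every rule that has $K$ labels and satisfies a consistency condition with constant $\Lambda$. Finally, if the Jacobian transformation is omitted from the algorithm of Garcia and Gould, its unique initial simplex can give way to $n^{n/2-o(n)}$ complete simplices, even for affine systems whose condition number tends to 1.

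## 1. INTRODUCTION

This paper concerns the simplicial solution of

$$f(x)=0,\qquad f:R^n\to R^n .$$

The vertices of a triangulation receive labels from $1,\dots,n+1$, and one looks for a complete simplex, that is, one carrying every label.

Garcia and Gould [7] compute their labels from $g=J_f^{-1}(0)f$. Their Theorem 1 shows that exactly one complete simplex then lies near the starting point. They remark that this may fail if the labels are computed from $f$ itself. We ask how badly it fails, and whether another triangulation or another labelling could do the work of the Jacobian. We study affine maps, the local model of a system on the scale of the mesh.

Earlier results give much less information. The number of complete simplices counted with orientation is a degree [4], here $\pm1$. Other lower bounds come from the homotopy class of the boundary labelling [9]. The permutation forms of Sperner's lemma [2], [6] assert existence. The averages in [12] count the simplices met by a line, which is the relevant quantity for vector labels. We know of no earlier lower bound, growing with $n$, for the mean number of complete simplices at one regular zero.

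We show that for the largest-component rule this mean is at least

$$\sqrt{\frac{n!}{e\,(2H_n)^n}},\qquad H_n=1+\tfrac12+\dots+\tfrac1n ,$$

on every stationary triangulation (Theorem 1). The bound exceeds $10^8$ for $n=50$. The infimum of the mean over such triangulations is $(\Theta(n/\log n))^{n/2}$ (Theorem 5). For the rule that selects the first positive component, a bound of the same order holds outside an exponentially unlikely set of Jacobians (Theorem 2).

The cause is that a label carries few bits. The signed count of complete simplices equals the sign of the Jacobian determinant, while the labels on any one simplex say almost nothing about that sign. There must therefore be many terms, nearly all cancelling. On Freudenthal's triangulation this argument applies to every consistent rule, even one that knows the Jacobian approximately (Theorem 3). It also gives the result on the initial simplex of [7] (Theorem 4).

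Three ideas are borrowed. Lemma 3 is a volume form of the row–column duality of tropical convexity [5]. The map from translations to Gaussian measures of cones, used in Theorem 1, appears in the multi-bubble problem [8]. Section 4 follows the pattern of the discrepancy method of communication complexity [1].

## 2. DESCRIPTION OF THE LABELLINGS AND THE COUNT

Throughout, $n\ge2$, and $c,C$ are positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbf 1=(1,\dots,1)$. The $n\times n$ matrix $G$ has independent standard normal entries. Since $|\det G|$ is distributed as a product of independent variables $\chi_1,\dots,\chi_n$,

$$(2/\pi)^{n/2}\sqrt{n!}\le E|\det G|\le\sqrt{n!}. \tag{1}$$

We also use $E\|G\|\le2\sqrt n$ and Gaussian concentration: a 1-Lipschitz function $F$ of a standard normal vector satisfies $Ee^{s(F-EF)}\le e^{s^2/2}$ (see [3]).

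A *rule with $K$ labels* is a measurable map $\ell:R^n\to R^n$ taking $K$ values, no $n$ of which have $0$ in their convex hull. Points $y_0,\dots,y_n$ are *complete* if $0\in\operatorname{conv}\{\ell(y_0),\dots,\ell(y_n)\}$. A simplex is complete for $f$ if the values of $f$ at its vertices are complete.

The rule is *consistent with constant $\Lambda\ge1$* if

$$|y_0|>\Lambda\max_k|y_k-y_0|\ \Longrightarrow\ 0\notin\operatorname{conv}\{y_0,\dots,y_n,\ell(y_0),\dots,\ell(y_n)\}. \tag{2}$$

Thus, away from a zero, the labels neither form a complete set nor oppose the values they replace. A sufficient condition is that $\langle\ell(y),y\rangle\ge\theta|\ell(y)||y|$ for all $y$, with $0<\theta\le1$. Then $\Lambda=2/\theta$ will do, because every vector in the hull has positive inner product with $y_0$.

Scalar labels are included by identifying label $i\le n$ with the unit vector $e_i$, and label $n+1$ with $-\mathbf 1$. Two classical rules assign $n+1$ when all components of $y$ are nonpositive. Otherwise,

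- the *maximum rule* assigns the least index of a largest component;
- the *first-index rule* assigns the least index of a positive component.

Both are consistent with $\Lambda=\sqrt n$. Indeed, under the hypothesis of (2), some coordinate $j$ has the same strict sign at all the points. If it is positive, label $n+1$ is absent, and if it is negative, label $j$ is absent. In either case coordinate $j$ shows that a vanishing convex combination could involve only unit vectors $e_i$, which is impossible.

A random triangulation is *stationary* if its law is invariant under translations. A periodic triangulation is always made stationary by a uniform random shift, which amounts to placing the zero at random. For nonsingular $A$, let $N(A)$ be the expected number of complete simplices for $f(x)=Ax$. Define

$$\bar N=\frac{E\big[|\det G|\,N(G)\big]}{E|\det G|}.$$

The weight $|\det G|$ is the Kac–Rice weight of a Jacobian at a zero of a random system. It discounts nearly singular matrices.

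For a simplex $\sigma$ with vertices $v_0,\dots,v_n$, put $D(\sigma)=n!\operatorname{vol}\sigma$. Also put

$$V(y_0,\dots,y_n)=\operatorname{vol}\{b\in R^n:\ y_0+b,\dots,y_n+b\text{ are complete}\},$$

and abbreviate $V(Av_0,\dots,Av_n)$ to $V(A\sigma)$.

**Lemma 1.** If $\sigma_*$ is the simplex containing the origin, then

$$N(A)=\frac{n!}{|\det A|}\,E\,\frac{V(A\sigma_*)}{D(\sigma_*)} .$$

*Proof.* Let $\sigma_z$ be the simplex containing $z$. The number of complete simplices is

$$\int 1(\sigma_z\text{ is complete})\,\frac{dz}{\operatorname{vol}\sigma_z}.$$

By stationarity $\sigma_z$ has the law of $\sigma_*+z$. Take expectations and substitute $b=Az$. ∎

The next inequality is standard.

**Lemma 2.** If $Z$ is standard normal in $R^n$ and $P(Z\in B)=p$, then

$$\big|E[Z\,1(Z\in B)]\big|\le p\sqrt{2\log(1/p)} .$$

The vector on the left is the gradient of $b\mapsto P(Z+b\in B)$ at $b=0$.

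*Proof.* Assume $p>0$ and let $m=E[Z\mid Z\in B]$. Jensen's inequality gives

$$e^{|m|^2}\le E[e^{\langle m,Z\rangle}\mid Z\in B]\le e^{|m|^2/2}/p .$$

The second assertion follows by differentiating the density. ∎

## 3. ARBITRARY TRIANGULATIONS

A simplex $\sigma$ defines a rule of its own. Let $\Gamma_k$ be the cone of those $y$ for which $\langle y,v_k\rangle>\langle y,v_l\rangle$ for all $l\ne k$. Put $\ell_\sigma(y)=v_k-\bar v$ on $\Gamma_k$, where $\bar v$ is the barycenter, and break ties by least index. Write $V_\sigma$ for the function $V$ of this rule.

**Lemma 3.** Let $a_1,\dots,a_n$ be the rows of $A$. For the maximum rule,

$$V(A\sigma)=D(\sigma)\,V_\sigma(0,a_1,\dots,a_n)\le\prod_{k=1}^n2\,\|A(v_k-v_{k-1})\|_\infty .$$

*Proof.* Put $a_{n+1}=0$ and $b_{n+1}=0$. Fix a bijection $\pi$ from $\{0,\dots,n\}$ to the labels, and let $h_k=\langle a_{\pi(k)},v_k\rangle+b_{\pi(k)}$. Outside a null set of $b$, each $Av_k+b$ has label $\pi(k)$ if and only if

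$$h_k-h_l>\langle a_{\pi(l)},v_k-v_l\rangle\qquad\text{for all }k\ne l. \tag{3}$$

Define $\eta\in R^n$ by $\langle\eta,v_k-v_l\rangle=h_l-h_k$. Then (3) says that $a_{\pi(l)}+\eta\in\Gamma_l$ for every $l$.

One of the $h_k$ is zero, and the others are translates of $b_1,\dots,b_n$. Hence $b\mapsto\eta$ is an affine bijection with $db=D(\sigma)\,d\eta$. Summing over $\pi$ proves the equality.

Condition (3), applied to $(k,k-1)$ and to $(k-1,k)$, gives

$$|\langle\eta,v_k-v_{k-1}\rangle|\le\|A(v_k-v_{k-1})\|_\infty .$$

These $n$ linear forms have determinant $\pm D(\sigma)$, which proves the inequality. ∎

The vertices of $G\sigma$ may be strongly dependent, but the rows of $G$ are independent. Lemma 3 lets us work with the rows.

**Theorem 1.** For the maximum rule and every stationary triangulation,

$$\bar N\ge\sqrt{\frac{n!}{e\,(2H_n)^n}} .$$

*Proof.* Fix $\sigma$ and put $q_j(\eta)=P(Z+\eta\in\Gamma_j)$ for $0\le j\le n$. Let $k(\eta)$ be the index of the cone containing $\eta$. By Lemma 3,

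$$\frac{EV(G\sigma)}{D(\sigma)}=n!\int\prod_{j\ne k(\eta)}q_j(\eta)\,d\eta .$$

The smooth map $q=(q_0,\dots,q_n)$ is onto the open probability simplex $\Delta$. To see this, let $x$ be interior to $\sigma$. The function

$$\eta\mapsto E\max_j\langle Z+\eta,v_j-x\rangle$$

is at least $\max_j\langle\eta,v_j-x\rangle$, so it attains a minimum. There its gradient $\sum_jq_jv_j-x$ vanishes.

Let $J$ be the absolute determinant of any $n$ of the gradients $\nabla q_j$. The choice does not matter, since the gradients sum to zero. Put $S(q)=\frac2n\sum_{j=0}^n\log(1/q_j)$. Hadamard's inequality, Lemma 2 and the inequality of the means give, for every $k$,

$$J\le S(q)^{n/2}\prod_{j\ne k}q_j .$$

By the area formula,

$$\frac{EV(G\sigma)}{D(\sigma)}\ge n!\int_\Delta S(q)^{-n/2}\,dq_1\cdots dq_n .$$

The measure $n!\,dq_1\cdots dq_n$ is the uniform probability on $\Delta$, under which $E\log(1/q_j)=H_n$. By Jensen's inequality the right side is at least

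$$\Big(\frac{2(n+1)H_n}{n}\Big)^{-n/2}\ge e^{-1/2}(2H_n)^{-n/2}.$$

Now apply Lemma 1 and (1). ∎

For the first-index rule there is no need to average over the Jacobian.

**Theorem 2.** Let $\omega=\sqrt{2\log(e(n+1))}$. For the first-index rule and every stationary triangulation,

$$P\big(N(G)\ge\sqrt{n!}\,(32\omega)^{-n}\big)\ge1-2^{1-n}.$$

*Proof.* Fix $\sigma$ and let $a_i$ be the rows of $G$. For $i=1,\dots,n$ in turn, remove the remaining vertex at which $\langle a_i,\cdot\rangle$ is largest. Let $\gamma_i$ be its lead over the next vertex, and $t_i$ its distance from the affine hull of the vertices still left.

A translate by $b$ is complete exactly when, at each stage $i$, precisely one remaining vertex has positive $i$-th coordinate. This confines $b_i$ to an interval of length $\gamma_i$. Thus $V(G\sigma)=\prod\gamma_i$, while $D(\sigma)=\prod t_i$.

Condition on the first $i-1$ rows. For a remaining vertex $v_j$, let $B_j$ be the set of values of $a_i$ that select it, and let $q_j=P(a_i\in B_j)$. Let $w_j$ be the unit vector along the altitude to $v_j$ from the affine hull of the other remaining vertices. For $x\ge0$, the event that $v_j$ is selected and $\gamma_i>xt_i$ is $\{a_i\in B_j+xw_j\}$.

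This event has probability at most $q_j$, and $p\sqrt{2\log(e/p)}$ increases on $(0,1]$. So by Lemma 2 the derivative of its probability is at most $q_j\sqrt{2\log(e/q_j)}$ in absolute value. Summing and using concavity,

$$P(\gamma_i\le xt_i)\le x\sum_jq_j\sqrt{2\log(e/q_j)}\le x\omega .$$

The conditional mean of $(\omega\gamma_i/t_i)^{-1/2}$ is therefore at most $2$, and so

$$E\big(\omega^nV(G\sigma)/D(\sigma)\big)^{-1/2}\le2^n .$$

By convexity the same bound holds with $V/D$ replaced by its average over $\sigma_*$. Markov's inequality shows that this average is at least $(16\omega)^{-n}$ with probability at least $1-2^{-n}$. By (1), $|\det G|\le2^n\sqrt{n!}$ with probability at least $1-2^{-n}$. Lemma 1 finishes the proof. ∎

## 4. ARBITRARY LABELLINGS

In this section $\ell$ is any rule with $K$ labels that is consistent with constant $\Lambda$.

Suppose no $n$ of the points $z_0,\dots,z_n$ have $0$ in their hull. Define $\chi(z_0,\dots,z_n)$ to be $\operatorname{sgn}\det(z_1-z_0,\dots,z_n-z_0)$ if $0\in\operatorname{conv}\{z_k\}$, and $0$ otherwise. This is the degree at $0$ of an affine simplex, so it vanishes on boundaries.

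Let $Z_1,\dots,Z_n$ be independent standard normal vectors, forming the matrix $\mathbf Z$.

**Lemma 4.** Let $Y_0=0$ and $Y_k=y_k+Z_k$, where $y_1,\dots,y_n$ are fixed. Then

$$E\Big[\det\mathbf Z\int\chi\big(\ell(Y_0+b),\dots,\ell(Y_n+b)\big)\,db\Big]=1 .$$

*Proof.* Put $z_k=Y_k+b$ and $z'_k=\ell(z_k)$. For almost every $b$, no $n$ of these $2n+2$ points have $0$ in their hull. For labels alone this is part of the definition of a rule. A relation involving $m\ge1$ of the $z_k$ and at most $n-m$ labels confines $b$ to one of finitely many affine subspaces of dimension at most $n-1$.

Triangulate in the standard way the prism joining $(z_k)$ to $(z'_k)$, and apply $\chi$ to its boundary. This gives

$$\chi(z')-\chi(z)=\sum_{k=0}^n\beta_k ,$$

where $\beta_k$ is a signed sum, over $m\ne k$, of the terms $\chi(z_0,\dots,z_m,z'_m,\dots,z'_n)$ with index $k$ omitted. By (2), every term vanishes when $|b|>\Lambda\max_k|Y_k|$. Hence $I_k=\int\beta_k\,db$ is finite and grows at most polynomially in $\mathbf Z$. It is a translation invariant function of the points $Y_l$ with $l\ne k$.

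For $k\ge1$, $I_k$ does not involve $Z_k$, so $E[I_k\det\mathbf Z]=0$. The term $I_0$ depends only on the differences $Z_k-Z_1$. These are independent of the average $\bar Z$, and

$$\det\mathbf Z=\det(\bar Z,Z_2-Z_1,\dots,Z_n-Z_1).$$

So $E[I_0\det\mathbf Z]=0$ as well.

Finally, $\int\chi(z)\,db=\det(Y_1,\dots,Y_n)/n!$. By multilinearity,

$$E[\det\mathbf Z\,\det(Y_1,\dots,Y_n)]=E(\det\mathbf Z)^2=n!. \qquad ∎$$

**Lemma 5.** Let $\rho>0$ and $|y_k|\le d$ for $1\le k\le n$. Put $L=\log\big(nK\Lambda(1+d/\rho)\big)$. Then

$$E\,V(0,\,y_1+\rho Z_1,\dots,y_n+\rho Z_n)\ge\big(c\rho/\sqrt L\big)^n .$$

*Proof.* The rule $y\mapsto\ell(\rho y)$ has the same $K$ and $\Lambda$, so we may take $\rho=1$.

Fix $b$, and with it the label of $Y_0+b$. Let $u$ range over the assignments of labels to the other $n$ points that make a complete set. There are at most $K^n$ of them. Assignment $u$ has probability $P_u=\prod_kp_k$, where $p_k=P(\ell(Y_k+b)=u_k)$. Put $F(b)=\sum_uP_u$, so that $EV=\int F\,db$.

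By independence, the expectation of $\det\mathbf Z$ on the event that $u$ occurs is the determinant of the vectors $E[Z_k\,1(\ell(Y_k+b)=u_k)]$. Lemma 4, Hadamard's inequality, Lemma 2 and the inequality of the means give

$$1\le\int\sum_uP_u\Big(\frac2n\log\frac1{P_u}\Big)^{n/2}db .$$

Let $t\ge1$. A term with $P_u\ge e^{-nt}$ is at most $(2t)^{n/2}P_u$. Any other term is at most $(2te^{-t})^{n/2}\sqrt{P_u}$. By the Cauchy–Schwarz inequality,

$$1\le(2t)^{n/2}EV+(2te^{-t}K)^{n/2}\int\sqrt F\,db. \tag{4}$$

By (2), completeness requires $|b|\le W=\Lambda(d+\|\mathbf Z\|_F)$, where $\|\cdot\|_F$ is the Frobenius norm. With $s=\Lambda(d+n)$, Gaussian concentration gives $Ee^{W/s}\le e^3$. Hence $F(b)\le e^{3-|b|/s}$. Since $|b|\ge\|b\|_1/\sqrt n$,

$$\int\sqrt F\,db\le e^{3/2}(4s\sqrt n)^n .$$

Now $Kns^2\le e^{3L}$, so the last term of (4) is at most $e^{3/2}(32te^{3L-t})^{n/2}$. This is at most $\frac12$ for $t=CL$. Therefore $EV\ge\frac12(2CL)^{-n/2}$. ∎

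Freudenthal's triangulation has simplices $v_0\in\mathbb Z^n$, $v_k=v_{k-1}+e_{s_k}$, where $s$ is a permutation.

**Theorem 3.** Use Freudenthal's triangulation and any rule with $K$ labels that is consistent with constant $\Lambda$. Let $A=A_0+\rho G$, with $A_0$ fixed and $\rho>0$. Put $L=\log\big(nK\Lambda(1+\|A_0\|/\rho)\big)$. Then

$$E\big[|\det A|\,N(A)\big]\ge\big(c\rho n/\sqrt L\big)^n .$$

In particular, $\bar N\ge\big(cn/\log(nK\Lambda)\big)^{n/2}$.

*Proof.* In each coordinate, the vectors $G(v_k-v_0)$, $1\le k\le n$, have covariance matrix $(\min(k,l))$. Its inverse is $B^TB$, where $B$ is the first-difference matrix and $\|B\|\le2$. The covariance is therefore at least $I/4$.

Consequently these vectors have the joint law of $X_k+Z_k/2$, where $X$ is centered Gaussian and independent of $\mathbf Z$. Since $E\sum|X_k|^2\le n^3$, we have $\max|X_k|\le2n^{3/2}$ with probability at least $\frac34$.

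Condition on such an $X$. Apply Lemma 5 with noise level $\rho/2$ and $d=\sqrt n\|A_0\|+2\rho n^{3/2}$. This yields $EV(A\sigma)\ge(c\rho/\sqrt L)^n$ for every simplex. As $D(\sigma)=1$ and $n!\ge(n/e)^n$, Lemma 1 gives the first assertion. For the second, take $A_0=0$ and $\rho=1$, and use (1). ∎

Thus, if $\Lambda=e^{o(n)}$, even $\bar N\le C^n$ requires a number of bits per label proportional to $n$. The rule may depend on $A_0$ and $\rho$, so the theorem also covers rules built from an approximate Jacobian.

## 5. EXAMPLES

**Example I. The triangulation of Garcia and Gould.**

Let $Q$ have columns $Q(1)=e_1$ and $Q(k)=e_k-e_{k-1}$ for $k\ge2$. Up to scale and the signs of the coordinates, the triangulation of [7] is the image of Freudenthal's under $Q$. Theorem 3 therefore applies to it with Jacobian $AQ^{-1}$.

For the maximum rule and Jacobian $G$, Lemma 3 gives $V(G\sigma)\le\prod_k2\|GQ(k)\|_\infty$. The factors with $k$ odd are independent, as are those with $k$ even, and each has second moment at most $C\log n$. By the Cauchy–Schwarz inequality, $EV(G\sigma)\le(C\log n)^{n/2}$. Together with Lemma 1, (1) and Theorem 1, this gives

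$$(cn/\log n)^{n/2}\le\bar N\le(Cn\log n)^{n/2}.$$

So $\bar N=n^{n/2+o(n)}$ for this triangulation.

**Example II. The initial simplex.**

Computed from $f$ in place of $g$, the label $L_\varepsilon(x)$ of [7] is the least index minimizing $f_i(x)/f_i(0)$, provided some ratio $f_k(x)/f_k(0)$ lies in $\big(0,\,1-\varepsilon/(4|f_k(0)|)\big)$. Otherwise it is $n+1$. When all $f_i(0)<0$, the triangulation is that of Example I scaled by $\varepsilon$.

**Theorem 4.** For each $0<\delta\le\frac12$ there is a system $f(x)=\tau(Ax-\mathbf 1)$, with $\tau>0$ and $\|A-I\|\le\delta$, for which the following holds. For all small $\varepsilon$, the labelling $L_\varepsilon$ computed from $f$ has at least

$$\big(c\,\delta\sqrt n/\log n\big)^n$$

complete simplices within distance $O(\varepsilon)$ of the origin.

*Proof.* If the bound is at most 1, take $A=I$ and $\tau=1$, for which $\{0,\varepsilon e_1,\dots,\varepsilon e_n\}$ is complete. By decreasing $c$ we may therefore assume that $n$ is large and $\delta\ge n^{-1/2}$. Put $\rho=\delta/(6\sqrt{n\log n})\ge n^{-2}$ and $A=I+\rho G$. We first use the maximum rule with mesh 1.

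We have $\|Q\|\le2$ and $\|Q^{-1}\|\le n$, and a Freudenthal simplex has altitudes at least $1/\sqrt2$. Hence each simplex $\sigma$ has diameter at most $2\sqrt n$ and contains a ball of radius $cn^{-2}$ about its barycenter. So $\ell_\sigma$ satisfies the sufficient condition of Section 2 with $\theta=cn^{-5/2}$. Lemma 3, and Lemma 5 applied to $\ell_\sigma$ with $y_k=e_k$, give

$$EV(A\sigma)\ge\big(c\rho/\sqrt{\log n}\big)^n\ge n^{-3n}.$$

By Gaussian concentration, $P(\|A-I\|>\delta)\le n^{-8n}$ and $E\|A\|^{2n}\le C^n$. Lemma 3 gives $V(A\sigma)\le(3\|A\|)^n$. By the Cauchy–Schwarz inequality, the event $\|A-I\|>\delta$ contributes at most $C^nn^{-4n}$ to the expectation, which is negligible.

Off this event $|\det A|\le2^n$. By Lemma 1, a set of matrices $A$ of positive measure satisfies

$$\|A-I\|\le\delta,\qquad N(A)\ge(c\delta\sqrt n/\log n)^n .$$

Choose one for which the coordinates of $A^{-1}\mathbf 1$ are rationally independent.

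Now $N(A)$ is the average, over $z\in R^n/\mathbb Z^n$, of the number of complete simplices for $x\mapsto A(x-z)$. Choose $z$ for which this number is at least $N(A)$ and no lattice point has a tie between labels. These finitely many simplices stay complete when $z$ is slightly moved. By Kronecker's theorem, the count is therefore at least $N(A)$ at $z=sA^{-1}\mathbf 1$ for some $s>0$.

Put $\tau=1/(4s)$. At $x=\varepsilon p$ the ratios are $1-\varepsilon(Ap)_i$, and the upper threshold is $1-\varepsilon s$. For $p$ in a fixed finite set and $\varepsilon$ small, all the ratios are positive. Then $L_\varepsilon(\varepsilon p)$ is the label that the maximum rule gives to $Ap-s\mathbf 1=A(p-z)$. ∎

With $\delta=1/\log n$, the condition number tends to 1 and the count is at least $n^{n/2-o(n)}$. For the same systems, the labels computed from $g$ give exactly one complete simplex near the origin [7, Theorem 1].

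**Example III. A triangulation of optimal order.**

Consider the Delaunay triangulation of a stationary Poisson process. We use Miles's description of its typical simplex [10, Section 10.4]. Up to translation the vertices are $ru_0,\dots,ru_n$. The radius $r$ is independent of the unit vectors $u=(u_0,\dots,u_n)$, and $u$ has density proportional to $D(u)$ with respect to independent uniform directions. The simplex containing the origin has this law weighted by volume.

**Theorem 5.** For the maximum rule, the Poisson–Delaunay triangulation has $\bar N\le(Cn/\log n)^{n/2}$. Consequently, with the infimum taken over stationary triangulations,

$$c\,\frac n{\log n}\le\inf\bar N^{2/n}\le C\,\frac n{\log n}.$$

*Proof.* The ratio $V/D$ is invariant under scaling. So, with the $u_k$ independent and uniform,

$$E\frac{V(G\sigma_*)}{D(\sigma_*)}=\frac{E[D(u)V(Gu)]}{E\,D(u)^2}.$$

Here $D(u)$ is the absolute determinant of the vectors $(1,u_k)$. Thus $D(u)\le2^{(n+1)/2}$ and $ED(u)^2=(n+1)!/n^n\ge e^{-n}$. Lemma 7 of the Appendix gives $EV(Gu)\le(C/\log n)^{n/2}$. Apply Lemma 1 and (1). The lower bound is Theorem 1. ∎

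## Conclusion

The Jacobian transformation of [7] can reduce $n^{n/2-o(n)}$ complete simplices to one. Without it, no stationary triangulation brings the mean for the maximum rule below $(cn/\log n)^{n/2}$. On Freudenthal's triangulation, neither does any consistent rule with $K$ and $\Lambda$ polynomial in $n$, apart from the value of $c$.

We have not treated an arbitrary rule and an arbitrary triangulation together. For the maximum rule we have not proved a bound that holds for most Jacobians. Our results count complete simplices and do not bound the length of the path followed from any one of them.

## Appendix: The Estimate for Random Directions

Put $\kappa=n^{-1/4}$.

**Lemma 6.** Let $n$ be large and $\sqrt n\le m\le n$. Let $u,w_1,\dots,w_m$ be unit vectors whose pairwise inner products are at most $\kappa$ in absolute value. For $x\ge0$,

$$P\big(\langle Z,u-w_l\rangle>x\text{ for all }l\big)\le\frac Cm\,e^{-cx\sqrt{\log n}} .$$

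*Proof.* The variables $\langle Z,u-w_l\rangle$ have standard deviations at most 2 and correlations at most $\gamma=(1+3\kappa)/(2-2\kappa)$. By Slepian's inequality [11], the probability that jointly Gaussian standard normal variables all exceed a given level is nondecreasing in their correlations. Our probability is therefore at most

$$P\big(\alpha\xi_0-x/2>\max_{1\le l\le m}\xi_l\big),\qquad\alpha^2=\frac\gamma{1-\gamma}=\frac{1+3\kappa}{1-5\kappa},$$

where the $\xi_l$ are independent standard normal variables.

Let $\varphi,\Phi$ be the normal density and distribution function. Put $s=x/(2\alpha^2)$ and $M=\max_{0\le l\le m}\xi_l$. Since $1-\alpha^{-2}\le8\kappa$, the last probability equals

$$\int\Phi(y)^m\,\frac1\alpha\,\varphi\Big(\frac{y+x/2}\alpha\Big)dy\ \le\ \int\Phi(y)^m\varphi(y)\,e^{4\kappa y^2-sy}\,dy\ =\ \frac{Ee^{4\kappa M^2-sM}}{m+1}.$$

The mean $\mu=EM$ lies between $c\sqrt{\log n}$ and $C\sqrt{\log n}$. Gaussian concentration gives $Ee^{8\kappa M^2}\le C$ and $Ee^{-2sM}\le e^{-2s\mu+2s^2}$. By the Cauchy–Schwarz inequality the probability is at most $(C/m)e^{-s\mu+s^2}$.

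For $x\le\mu$ we have $x/4\le s\le\mu/2$, so this is at most $(C/m)e^{-x\mu/8}$. Monotonicity in $x$ extends the lemma, with a smaller $c$, to $x\le4\sqrt{\log n}$. For larger $x$, a single one of the events has probability at most $e^{-x^2/8}\le n^{-1}e^{-x\sqrt{\log n}/4}$. ∎

**Lemma 7.** For the maximum rule and independent uniform unit vectors $u_0,\dots,u_n$,

$$EV(Gu)\le(C/\log n)^{n/2}.$$

*Proof.* Use the variables $h_k$ of (3). The vertex labelled $n+1$ has $h=0$, and (3) makes all the other $h_k$ positive. There are $(n+1)!$ orderings of the $h_k$, and for each there are $n!$ assignments of the remaining labels. The $u_k$ are exchangeable and the rows of $G$ are independent, so

$$EV(Gu)=n!\,(n+1)!\;E\,\mathcal I,\qquad \mathcal I=\int_{0=h_0<h_1<\dots<h_n}\prod_{l=1}^nq_l\,dh ,$$

where

$$q_l=P\big(\langle Z,u_l-u_k\rangle>h_l-h_k\text{ for all }k\ne l\ \big|\ u\big).$$

Put $t_m=h_m-h_{m-1}$. Always $q_n\le e^{-h_n^2/8}\le e^{2-\sum t_m}$, so $\mathcal I\le e^2$. We may therefore assume that $n$ is large.

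Call $l$ *bad* if $|\langle u_l,u_k\rangle|>\kappa$ for some $k<l$, and *good* otherwise. Given the earlier vectors, $l$ is bad with probability at most $2ne^{-\sqrt n/2}$. Let $r=\lceil n^{3/4}\rceil$. The probability that more than $r$ indices are bad is at most

$$2^{n+1}\big(2ne^{-\sqrt n/2}\big)^r\le e^{-n^{5/4}/3}.$$

Since $n!(n+1)!=e^{O(n\log n)}$, this event makes a negligible contribution.

Suppose at most $r$ indices are bad. Let $l$ be good, with $4r\le l<n$. All but at most $5r$ of the indices $1,\dots,n$ are of this kind. At least $l/4$ of the indices up to $\lfloor l/2\rfloor$ are good, so Lemma 6 gives

$$q_l\le\frac Cl\,e^{-\beta(h_l-h_{\lfloor l/2\rfloor})},\qquad\beta=c\sqrt{\log n}.$$

Use the earlier bound for $q_n$, and bound the remaining factors by 1.

The variable $t_m$ occurs in $h_l-h_{\lfloor l/2\rfloor}$ exactly when $m\le l\le2m-1$. This happens for $\nu_m=\min(m,n+1-m)$ values of $l\le n$. Integrating over the $t_m$,

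$$\mathcal I\le\frac{C^nn^{5r}}{n!}\prod_{m=1}^n\frac1{1+\beta\max(\nu_m-5r,0)} .$$

All but at most $20r$ of the denominators are at least $\beta\nu_m/2$, and the others are at least 1. Moreover $n^{O(r)}=e^{o(n)}$ and

$$\prod_m\nu_m=\lfloor n/2\rfloor!\,\lceil n/2\rceil!\ge 2^{-n}n! .$$

Hence $\mathcal I\le(C/\beta)^n/(n!)^2$, and the lemma follows. ∎

## REFERENCES

[1] L. Babai, N. Nisan and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *Journal of Computer and System Sciences* 45 (1992) 204–232.

[2] R. B. Bapat, "A constructive proof of a permutation-based generalization of Sperner's lemma," *Mathematical Programming* 44 (1989) 113–120.

[3] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[4] A. B. Brown and S. S. Cairns, "Strengthening of Sperner's lemma applied to homology theory," *Proceedings of the National Academy of Sciences* 47 (1961) 113–114.

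[5] M. Develin and B. Sturmfels, "Tropical convexity," *Documenta Mathematica* 9 (2004) 1–27.

[6] D. Gale, "Equilibrium in a discrete exchange economy with money," *International Journal of Game Theory* 13 (1984) 61–64.

[7] C. B. Garcia and F. J. Gould, "An improved scalar generated homotopy path for solving $f(x)=0$," Report 7633, Graduate School of Business, University of Chicago (September 1976).

[8] E. Milman and J. Neeman, "The Gaussian double-bubble and multi-bubble conjectures," *Annals of Mathematics* 195 (2022) 89–206.

[9] O. R. Musin, "Homotopy groups and quantitative Sperner-type lemma," arXiv:2007.08715.

[10] R. Schneider and W. Weil, *Stochastic and Integral Geometry* (Springer, Berlin, 2008).

[11] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell System Technical Journal* 41 (1962) 463–501.

[12] M. J. Todd, "On triangulations for computing fixed points," *Mathematical Programming* 10 (1976) 322–346.
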